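# On the largest trust region of a neural network and the price of memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a layerwise relative trust region can be for a network that memorises its data. A bias-free relu network has *trust* $\eta$ if its training predictions stay correct whenever every weight matrix moves by at most a fraction $\eta$ of its Frobenius norm. Take a depth $L$ between $C\log^3N$ and $cN/\log^8N$, any $N$ distinct binary inputs of dimension at most $(N/L)^{1/4}$, and random labels. With high probability, the largest trust attained by a network of any width is $(L/N)^{1/4}$, up to absolute constants. The upper bound holds for arbitrary real inputs. The matching network corrects its own errors, and so gains trust with depth.

## 1 Introduction

A learning rate expresses a belief about how far the weights can safely move. In LARS [2] and in the Fromage optimiser of Bernstein, Vahdat, Yue and Liu [1], that belief takes the form

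$$\|\Delta W_l\|_F\le\eta\,\|W_l\|_F\qquad(l=1,\dots,L).\tag{1}$$

Bernstein et al. support this rule with a perturbation analysis. Under assumptions on the nonlinearity and on the conditioning of weights and perturbations, they prove

$$\underbrace{\frac{\|\widetilde f(x)-f(x)\|}{\|f(x)\|}}_{\text{change in function}}\le K\,\underbrace{\left[\prod_{l=1}^L\left(1+\frac{\|\Delta W_l\|_F}{\|W_l\|_F}\right)-1\right]}_{\text{distance between networks}}.\tag{2}$$

Their *deep relative trust* model carries the right-hand side over to gradients, with $K=1$ and no restriction on the perturbation. It suggests a safe radius of order $1/L$, whatever the width or the data.

How much could a better analysis, or a better network, improve on this radius? A network cannot be trusted beyond the point where its predictions change sign. We find the farthest that this point can lie, over all networks that fit the data.

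**Our contributions:**

1. We prove a ceiling. On any $N$ inputs, bias-free relu networks of depth $L$ and trust $\eta$ can store only $O(L(\eta^{-4}+\log^8N))$ bits, however wide they are.
2. We build a network that reaches the ceiling. For $L\ge C\log^3N$, it fits any labels on $N$ distinct binary inputs of dimension $d\le N$, with trust $c\min\{(L/N)^{1/4},1/d\}$.
3. We deduce that this radius is optimal for worst-case binary data when also $d<N$ and $L\le cN/\log^8N$. No logarithmic factor separates the two bounds.

## 2 Pongámonos de acuerdo...

*...on the terms, and on what is known.*

### Networks and noise

Throughout, $c$ and $C$ are positive absolute constants that may change between uses, $N\ge2$, and vector norms are Euclidean. With $\varphi(t)=\max(0,t)$ applied elementwise, a *network* of depth $L$ is a function

$$f(x)=W_L\,\varphi(W_{L-1}\cdots\varphi(W_1x)).$$

The widths are arbitrary and $W_L$ has one row.

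**Definition 1 (Trust).** A network fits the data $(x_i,y_i)_{i=1}^N$, with $y_i=\pm1$, *with trust $\eta$* if $y_i\widetilde f(x_i)>0$ for every $i$ and every perturbed network $\widetilde f$ obeying (1).

It is convenient to move the perturbation from the weights to the signals. An *$\eta$-pass* from $x$ is a sequence

$$h_0=x,\qquad z_l=W_lh_{l-1}+e_l,\qquad h_l=\varphi(z_l),\qquad\|e_l\|\le\eta\|W_l\|_F\|h_{l-1}\|.$$

**Lemma 1.** *A network fits the data with trust $\eta$ if and only if, for each $i$, every $\eta$-pass from $x_i$ has $y_iz_L>0$.*

*Proof.* A perturbation gives the pass $e_l=\Delta W_lh_{l-1}$. Conversely, a pass is realised by $\Delta W_l=e_lh_{l-1}^T/\|h_{l-1}\|^2$, or by zero if $h_{l-1}=0$. ∎

### Perturbation bounds

Later work recasts (2) in operator norms [3] and extends the approach to general architectures [4]. These results certify a radius for a given network. They do not say what radius is possible. The region (1) also serves as a measure of flatness in adversarial weight perturbation [5].

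### Margins and compression

Trust is a close relative of the all-layer margin of Wei and Ma [6]. We use their idea that an approximation error can be counted as permitted noise. Their complexity for a layer involves its width or its entrywise $\ell_1$ norm, so it gives no ceiling at unbounded width. Compressing a noise-stable network is due to Arora et al. [7].

Known width-free bounds involve the product of all Frobenius norms [8] or, when operator norms are fixed, pairwise products of Frobenius norms [9]. The last paper compresses layer by layer at random and is, with [6], the closest work to our ceiling. Our bound makes no assumption on operator norms, and its leading term has no logarithm. We know of no earlier matching construction.

### Memorisation and fault tolerance

Memorisation is usually priced in parameters, either without noise [10] or with perturbed inputs [11, 12]. Here every layer is perturbed. Memories built from faulty parts go back to Taylor [13]. Chilappagari and Vasić [15] handle adversarial faults using expander codes [14], and we use their repair rule. Codes have also been used to protect neural computation [16, 17]. Our additional task is to read out one chosen bit while the faults continue, within a Frobenius norm budget.

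## 3 The ceiling on trust

*A librarian is told that every shelf will be jostled each night. She may buy shelves as long as she likes. How many books can she keep in order?*

Consider first a layer equal to the $n\times n$ identity. Its permitted noise is $\eta\sqrt n\,\|h\|$, which can erase the signal once $n\ge\eta^{-2}$. More generally, a matrix has at most $\eta^{-2}$ singular values above the noise level. This suggests that a layer holds about as much as an $\eta^{-2}\times\eta^{-2}$ array of bits.

The difficulty is that two low-rank matrices may have any number of relu neurons between them. Our first theorem shows that these neurons do not help.

**Theorem 1.** *Fix any $N$ inputs in any dimension, a depth $L$, and $\eta\in(0,1]$. The number of labellings that some network of depth $L$ fits with trust $\eta$ is at most*

$$\exp\big(CL(\eta^{-4}+\log^8N)\big).$$

Appendix A contains the proof. Each activation is split into two parts. The large part needs many sampled neurons, but a coarse description of each is enough. The small part needs precise descriptions, but fewer samples. Some of the sampling error is then moved back through the relu, where it counts as permitted noise.

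**Corollary 1.** *Fix any $N$ inputs and let $L\le cN/\log^8N$. For all but a fraction $2^{-N/2}$ of the labellings:*

*a) no network of depth $L$ fits the data with trust $C(L/N)^{1/4}$;*

*b) if a network of depth $L$ classifies the data correctly and obeys (2), with some $K\ge1$, at every training input and for all perturbations, then $K\ge cN^{1/4}L^{-5/4}$.*

*Proof.* Trust $\eta\ge1$ is impossible, since one may take $\Delta W_L=-W_L$. Otherwise, suitable constants make the count in Theorem 1 at most $2^{N/2}$. This proves a). For b), take $\eta=1/(2KL)$. Then $K[(1+\eta)^L-1]<1$, so the network has trust $\eta$, and a) applies. ∎

In words, memorising with a constant prefactor in (2) takes depth of order at least $N^{1/5}$, once perturbations are unrestricted. This is consistent with the theorem in [1], which restricts their condition number.

## 4 A network that reaches the ceiling

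A linear classifier shatters at most $\eta^{-2}$ points with trust $\eta$, by the classical margin bound. One might therefore suspect the exponent in Theorem 1. One might also doubt the factor $L$, since each extra layer brings fresh noise. Both are attained.

**Theorem 2.** *Let $x_1,\dots,x_N\in\{\pm1\}^d$ be distinct, with $d\le N$, and let $L\ge C\log^3N$. For every labelling, there is a network of depth $L$ and width $O(\max\{\sqrt{N/L},d^2\})$ that fits the data with trust*

$$c\,\min\big\{(L/N)^{1/4},\,1/d\big\}.$$

Appendix B contains the proof. The network stores tables of bits and reads them as follows, where $m$ is of order $\eta^{-2}$.

> **Algorithm 1: reading one bit through noisy layers.**
>
> **Input:** a page, a row and a column. Each page is one weight matrix holding $m$ codewords of length $m$.
>
> 1. Pass through the pages in turn. At the requested page, load the requested codeword. Repair the register after every page.
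> 2. Keep the half of the register that contains the requested bit, and repair that half.
> 3. Repeat step 2 until the noise is too weak to change a single bit. Then read the bit.

Reading directly from the long codeword would fail, since the perturbation can target the requested bit. Halving helps because a smaller register needs a smaller Frobenius norm, and so attracts less noise. We use a code whose halves, quarters and so on are themselves codewords.

When $d\le(N/L)^{1/4}$, the network has only $O(N)$ weights. It is also very tolerant of the well-conditioned perturbations considered in [1]. Pad its hidden layers with idle neurons to a common width $n$ of order $m$, which leaves the proof unchanged. An $n\times n$ perturbation with condition number at most $\kappa$ has operator norm at most $\kappa\|\Delta W\|_F/\sqrt n$. So $W_2,\dots,W_{L-1}$ can all undergo such perturbations of relative size $c/\kappa$, independently of $N$ and $L$, and the result is still an $\eta$-pass.

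## 5 The fourth root law

Define the *best radius* of a dataset at depth $L$ as the supremum of the trusts with which networks of that depth fit it.

**Theorem 3.** *Suppose that $C\log^3N\le L\le cN/\log^8N$ and $\log_2N\le d<N$. The following hold up to absolute constant factors.*

*a) The smallest best radius, over labelled sets of $N$ distinct points in $\{\pm1\}^d$, is*

$$\min\big\{(L/N)^{1/4},\,1/d\big\}.$$

*b) If $d\le(N/L)^{1/4}$, then for every such set of points and all but a fraction $2^{-N/2}$ of its labellings, the best radius is $(L/N)^{1/4}$.*

*Proof.* Given Theorem 2 and Corollary 1, it remains to find a dataset with best radius at most $2/d$. Include a point $x$ with label $+1$ and its $d$ neighbours with label $-1$. Some column of $W_1$ has norm at most $\|W_1\|_F/\sqrt d$. For the corresponding neighbour $x'$,

$$\|W_1(x'-x)\|\le(2/d)\,\|W_1\|_F\|x\|.$$

Hence a $(2/d)$-pass from $x$ can end at $f(x')<0$. ∎

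For low-dimensional inputs, the law crosses the radius $1/L$ at depth about $N^{1/5}$. Far below that depth, no network that memorises random labels earns the radius $1/L$. Far above it, some networks earn much more.

## 6 Discussion

The product in (2) cannot be reduced as a bound on the size of the output, since scaling every layer by $1+\eta$ scales $f$ by $(1+\eta)^L$. Predictions behave differently. Their errors need not accumulate, and in the range of Theorem 3b) sixteen times the depth buys, up to constants, twice the radius.

These results have limits. They concern predictions, and say nothing about gradient breakdown or about whether training finds the networks of Theorem 2. The ceiling applies to typical labellings, while structured labels may allow much more trust. Our constants are poor, and $\eta^{-4}=10^8$ at Fromage's default learning rate, so there is no conflict with the experiments in [1].

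Two questions remain open. One is the capacity at constant depth. The other is the best radius when (1) is replaced by a single budget shared among the layers.

## Broader impact

This work is theoretical. It may inform the design of networks for imprecise hardware. It also shows that stability to weight perturbations can coexist with pure memorisation, which matters when stability is offered as evidence of generalisation.

## Appendix A: A compression analysis of the multilayer perceptron

We use two published inequalities.

**Dual Sudakov inequality [18].** For any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|_*)^2/\varepsilon^2)$ seminorm balls of radius $\varepsilon$. Here $g$ is standard Gaussian.

**Bousquet's inequality [19], in a weakened form.** Let $X_1,\dots,X_k$ be i.i.d. centred vectors in a finite-dimensional normed space, with norms at most $b$. Suppose that $k\,\mathbb E\langle\omega,X_1\rangle^2\le\sigma^2$ for all $\omega$ in the dual unit ball. Then the norm $Z$ of their sum satisfies

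$$\mathbb P\big(Z>2\mathbb EZ+\sigma\sqrt{2t}+2bt\big)\le e^{-t}.$$

**Lemma 2 (Linear maps).** *Fix $w_1,\dots,w_N\in\mathbb R^k$, $q\ge1$ and $\varepsilon>0$. There is a list of at most $\exp(C(q+\log N)/\varepsilon^2)$ matrices such that every $U\in\mathbb R^{q\times k}$ with $\|U\|_F\le1$ has a listed $\widehat U$ with $\|(U-\widehat U)w_i\|\le\varepsilon\|w_i\|$ for all $i$.*

*Proof.* Apply the dual Sudakov inequality to the seminorm $\max_{w_i\ne0}\|Uw_i\|/\|w_i\|$. By Gaussian concentration, its mean is at most $\sqrt q+\sqrt{2\log N}$. ∎

Put $T=\lceil\log(8N)\rceil$. Let $r\ge T^4$ be an integer and put $\theta=r^{-1/2}$.

**Lemma 3 (One hidden layer).** *There is an absolute constant $C_1\ge1$ for which the following holds. Given $w_1,\dots,w_N\in\mathbb R^r$, there is a list of at most $\exp(Cr^2)$ tuples $(s_1,\dots,s_N)$ with this property. For every $n$, and all $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{r\times n}$ with $\|A\|_F\le2$ and $\|B\|_F\le1$, there are a listed tuple and vectors $z_i\in\mathbb R^n$ such that, for all $i$,*

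$$\|z_i-Aw_i\|\le C_1\theta\|w_i\|,\qquad\|s_i-B\varphi(z_i)\|\le C_1\theta\big(\|\varphi(z_i)\|+\theta\|w_i\|\big).$$

*Proof.* By homogeneity, assume $\|w_i\|=1$. Divide $A$ and $B$ by 3, which only changes $C_1$. Then $\|A\|_F^2+\|B\|_F^2<1$. So we can write row $j$ of $A$ as $\sqrt{p_j}\,v_j$ and column $j$ of $B$ as $\sqrt{p_j}\,u_j$, where $p$ is a positive probability vector and $\|u_j\|,\|v_j\|\le1$. Write $\mathbb E_p$ for the average over $j\sim p$.

*Step 1: round the incoming weights.* Fewer than $T$ neurons have $p_j>1/T$. Round their vectors $v_j$ to the grid $\theta^2\mathbb Z^r$, with error at most $\theta$. For every other neuron, round each coordinate to an adjacent multiple of $\theta$, independently and without bias. All the rounded vectors $\widehat v_j$ have norm at most 2.

Fix $i$. For a randomly rounded neuron, $Y_j=\langle\widehat v_j-v_j,w_i\rangle$ is subgaussian with variance proxy $\theta^2/4$, by Hoeffding's lemma. Hence $\mathbb E\exp(Y_j^2/\theta^2)\le\sqrt2$. Since $Tp_j\le1$, independence and Jensen's inequality give

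$$\mathbb E\exp\Big(T\sum_jp_jY_j^2/\theta^2\Big)\le2^{T/2},$$

where the sum is over these neurons. Thus $\sum_jp_jY_j^2>2\theta^2$ has probability at most $e^{-T}$. By a union bound, we may fix a rounding with

$$\mathbb E_p\langle\widehat v_j-v_j,w_i\rangle^2\le3\theta^2\quad\text{for all }i.\tag{3}$$

*Step 2: split the activations.* Lemma 2 with $q=1$ gives a list of $\exp(CT^3)$ vectors and a fixed rule $\widehat v\mapsto\overline v$ into that list, with $|\langle\overline v-\widehat v,w_i\rangle|\le1/T$ for all $i$ whenever $\|\widehat v\|\le2$. Suppressing $i$ in the notation, define

$$H_j=\varphi(\langle\widehat v_j,w_i\rangle),\qquad G_j^{\rm hi}=\varphi(\langle\overline v_j,w_i\rangle-1/T),\qquad G_j^{\rm lo}=H_j-G_j^{\rm hi}.$$

Both parts lie in $[0,H_j]$. They are bounded by $M=2$ and $M=2/T$ respectively. Put $\mu^2=\mathbb E_pH_j^2$.

*Step 3: sample neurons.* We apply Maurey's sampling method to each part $G$ separately, in a specially chosen norm. Draw $k=100rTM$ independent indices $j_1,\dots,j_k$ from $p$, using the same indices for all inputs. For a fixed input, put $R=\theta(\mu+\theta)\ge1/r$ and

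$$Q=\Big\{\mathbb E_p[u_j\Delta_j]+\zeta:\ |\Delta_j|\le G_j,\ \ \mathbb E_p\Delta_j^2\le\theta^2,\ \ \|\zeta\|\le R\Big\}.$$

This is the unit ball of a norm on $\mathbb R^r$, and that norm is at most $\|\cdot\|/R$. We apply Bousquet's inequality in this norm to $X_t=(u_{j_t}G_{j_t}-\mathbb E_p[u_jG_j])/k$. Directly,

$$\mathbb EZ\le\frac{\mu}{R\sqrt k}\le\sqrt{\frac rk}\le\frac1{\sqrt{200}},\qquad b\le\frac{2Mr}{k}=\frac1{50T}.$$

To bound $\sigma$, let $\omega$ lie in the dual ball and put $g_j=\langle\omega,u_j\rangle$. Then $|g_j|\le1/R\le r$. Let $V=\mathbb E_p[g_j^2G_j^2]$ and suppose $V>0$. The choice

$$\Delta_j=\tau g_jG_j^2,\qquad\tau=\min\Big\{\frac1{rM},\frac{\theta}{M\sqrt V}\Big\}$$

satisfies both constraints on $\Delta$ in $Q$. Therefore $\tau V=\langle\omega,\mathbb E_p[u_j\Delta_j]\rangle\le1$, which gives $V\le r\max(M,M^2)\le2rM$. So we may take $\sigma^2=1/(50T)$.

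With $t=T$, the threshold in Bousquet's inequality is below 1. With probability at least $1-e^{-T}$, therefore,

$$\frac1k\sum_tu_{j_t}G_{j_t}-\mathbb E_p[u_jG_j]\in Q.\tag{4}$$

Also, $e^x\le1+2x$ on $[0,1]$, so $\mathbb E_p\exp(G_j^2/M^2)\le\exp(2\mu^2/M^2)$. Markov's inequality then gives, with probability at least $1-e^{-T}$,

$$\frac1k\sum_tG_{j_t}^2\le2\mu^2+\frac{M^2T}k\le2\mu^2+\theta^2.\tag{5}$$

Since $4Ne^{-T}<1$, we may fix samples satisfying (4) and (5) for both parts and all inputs.

*Step 4: round the outgoing weights.* The sample average in (4) equals $U\psi_i$, where $U=(u_{j_1},\dots,u_{j_k})/\sqrt k$ and $\psi_i=(G_{j_t})_{t\le k}/\sqrt k$. We have $\|U\|_F\le1$. Replace $U$ by the matrix $\widehat U$ given by Lemma 2 for the vectors $\psi_i$, with $\varepsilon=\theta$. Let $s_i$ be the sum of $\widehat U\psi_i$ over the two parts.

*Accuracy.* Add the two representations supplied by (4), and use (5) for the rounding error. This gives $\Delta$ with $|\Delta_j|\le H_j$ and $\mathbb E_p\Delta_j^2\le4\theta^2$, such that

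$$\big\|s_i-\mathbb E_p[u_j(H_j+\Delta_j)]\big\|\le2R+2\theta\sqrt{2\mu^2+\theta^2}\le5\theta(\mu+\theta).$$

Set $(z_i)_j=\sqrt{p_j}(\langle\widehat v_j,w_i\rangle+\Delta_j)$. Because $|\Delta_j|\le H_j$, we have $\varphi(z_i)_j=\sqrt{p_j}(H_j+\Delta_j)$. The average in the last display is thus $B\varphi(z_i)$, and $\mu\le\|\varphi(z_i)\|+2\theta$. Finally, (3) gives $\|z_i-Aw_i\|\le4\theta$. Both claimed inequalities follow.

*Counting.* By a volume comparison, the ball of radius 2 contains at most $11^r$ points of $\theta\mathbb Z^r$ and at most $(11\sqrt r)^r$ points of $\theta^2\mathbb Z^r$. The tuple $(s_i)$ is determined by four successive choices:

- the fewer than $T$ finely rounded vectors;
- $\widehat v$ for each of the $200r$ low samples, with at most $11^r+T$ options each;
- $\overline v$ for each of the $200rT$ high samples, with $\exp(CT^3)$ options each;
- the two matrices $\widehat U$, whose lists are fixed by the preceding choices.

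As $T^4\le r$, each of the four has at most $\exp(Cr^2)$ outcomes. ∎

**Proof of Theorem 1.** Take the least integer $r\ge T^4$ for which $(1+C_1)(1+2C_1)\theta\le\eta/2$. Then $r^2\le C(\eta^{-4}+\log^8N)$.

Consider a network that fits some labelling with trust $\eta$. No layer is zero, so we may rescale to $\|W_l\|_F=1$. At most $r$ singular values of $W_l$ are $\theta$ or larger. Let $P_l$ have the corresponding left singular vectors as rows, padded with zeros to $r$ rows. For the last layer, take $P_L=(1,0,\dots,0)^T$. Let the diagonal matrix $\Lambda_l$ hold these singular values rounded up to powers of two, padded with ones. There are at most $\exp(Cr^2)$ possibilities for $\Lambda_l$, and

$$\|W_l-P_l^TP_lW_l\|_{\rm op}\le\theta,\quad\|\Lambda_l^{-1}P_lW_l\|_{\rm op}\le1,\quad\|\Lambda_l^{-1}\|_{\rm op}\le\theta^{-1},\quad\|P_l^T\Lambda_l\|_F\le2.$$

We claim that for each $l$ there is a list of $\exp(Clr^2)$ tuples, independent of the network, that contains a tuple $(s_i)$ with

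$$\|s_i-P_lW_lh_{l-1}\|\le2C_1\theta\|h_{l-1}\|\tag{6}$$

for some partial $\eta$-pass $h_0,\dots,h_{l-1}$ from each $x_i$. For $l=1$, this is Lemma 2.

Assume the claim at $l<L$, and put $w_i=\Lambda_l^{-1}s_i$, $A=P_l^T\Lambda_l$ and $B=P_{l+1}W_{l+1}$. Then

$$\|w_i\|\le(1+2C_1)\|h_{l-1}\|,\qquad\|Aw_i-W_lh_{l-1}\|\le(1+2C_1)\theta\|h_{l-1}\|.$$

Lemma 3 supplies a new tuple, and vectors $z_i$ with $\|z_i-W_lh_{l-1}\|\le(\eta/2)\|h_{l-1}\|$. Extend the pass by $h_l=\varphi(z_i)$.

We must have $\|h_l\|>(\eta/2)\|h_{l-1}\|$. Otherwise $z_i-h_l$ would also be a permitted preactivation. It switches off the whole layer and leads to output zero, contradicting Lemma 1.

Hence $\theta\|w_i\|\le\|h_l\|$, and the second inequality of Lemma 3 gives (6) at $l+1$. The choices of $\Lambda_l$ and of the new tuple multiply the length of the list by at most $\exp(Cr^2)$. This proves the claim.

At $l=L$, (6) makes the first coordinate of $s_i$ a permitted output, so its sign is $y_i$. The tuple therefore determines the labelling. ∎

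## Appendix B: An error-correcting multilayer perceptron

Let $m$ be a sufficiently large power of 16. Put $k=\sqrt m$ and $\eta=\eta_0/k$. The absolute constant $\eta_0$ is chosen last, and no other constant depends on it.

### B.1 The codes

The next lemma is a standard expansion argument [14, 15]. We include it to track the dependence on the block size.

**Lemma 4.** *Let $D\ge2$ divide $n$, and put $\delta=2^{-32}D^{-2}$. There are 25 partitions of $\{1,\dots,n\}$ into blocks of size $D$ with the following property. If $|S|\le\delta n$, then at most $|S|/2$ positions $v$ share a block with a member of $S\setminus\{v\}$ in 13 or more partitions.*

*Proof.* Choose the partitions independently and uniformly. Given a set $U$ of size $1\le u\le2\delta n$, place its elements one at a time in each partition. Call a placement a *repeat* if its block already holds an element of $U$. This has conditional probability at most $uD/n$. The probability that some such set has $2u$ or more repeats is at most

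$$\sum_u(en/u)^u\,2^{25u}(uD/n)^{2u}\le\sum_{u\ge1}4^{-u}<1.$$

Fix partitions with no such set. If the property fails for $S$, take a set $V$ of $\lceil|S|/2\rceil$ offending positions and put $U=S\cup V$. Then $|U|\le3|V|$ and $|U|\le2\delta n$. A block holding $q\ge2$ elements of $U$ contributes at least $q/2$ repeats. So there are at least $13|V|/2>2|U|$ repeats, a contradiction. ∎

Call a binary word *even* if every block has even parity. Distinct even words differ in more than $\delta n$ positions, by applying the lemma to the support of their difference.

A *repair* replaces each bit by the majority, over its 25 blocks, of the parity of the other bits in the block. If a word is within $\delta n$ errors of an even word, a repair at least halves the number of errors.

Let $D_j$ be the least power of two that is at least $100(j+1)^2$. Put $\delta_j=2^{-32}D_j^{-2}$ and $m_j=m/2^j$. Let $J$ be the first index with $m_JD_J\le k$. Then $J\le\log_2m$, $m_JD_J>k/2$ and $D_{j-1}\le D_j\le4D_{j-1}$. For large $m$, $D_j$ divides $m_j$ for all $j\le J$. We use two linear codes.

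- The *short code* consists of the even words with parameters $(n,D)=(k,D_0)$. Its dimension is at least $k/2$.
- The *long code* has length $m$. For every $j\le J$, each of its $2^j$ consecutive segments of length $m_j$ must be even with parameters $(m_j,D_j)$.

The long code has at most $\sum_j25m/D_j\le\pi^2m/24<m/2$ constraints. So it has $m/2$ *free positions*, on which a codeword can take any prescribed values.

### B.2 Gates

We turn a layered Boolean circuit into a network. Each layer has a *reference neuron*, which copies the previous reference, and two neurons $h_g^\pm$ for each gate $g$. A gate has an *amplitude* $a_g\le1$. Its *signal* $s_g$ is $(h_g^+-h_g^-)/a_g$ divided by the reference of its own layer.

A gate is specified by an affine function $t_g$ of the previous signals. If the previous reference is $R$, its two neurons receive $a_gRt_g$ and $a_gR(t_g-1)$. Both are linear in the previous activations, so no biases are needed. Our constant terms are bounded. Writing $w_{gi}$ for the coefficient of $s_i$ in $t_g$, we therefore have

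$$\|W\|_F^2\le1+C\sum_ga_g^2+C\sum_{i\to g}(w_{gi}a_g/a_i)^2.\tag{7}$$

We take $t_g=4q$, with $q$ as follows.

| Gate | $q$ |
|---|---|
| NOT | $1/2-s$ |
| OR of any number of inputs | $\sum s_i-1/2$ |
| AND of $p\le3$ inputs | $\sum s_i-p+1/2$ |
| Majority of 25 inputs | $\sum s_i-25/2$ |

Copies and the constant zero are special cases of OR.

Put $\gamma=\delta_0/1000$. For noise $e$ in a layer, define

$$\nu=\|e\|/R,\qquad\varepsilon_g=\frac{|e_g^+|+|e_g^-|}{a_gR},\qquad\text{so that}\quad\sum_ga_g^2\varepsilon_g^2\le2\nu^2.\tag{8}$$

Call $g$ *faulty* if $\varepsilon_g>\gamma$. At most $C\nu^2/a^2$ gates of amplitude at least $a$ are faulty.

Suppose $\nu\le\gamma$. The new reference is then between $(1-\gamma)R$ and $(1+\gamma)R$, and every gate has $|s_g|\le2(1+\varepsilon_g)$. A gate that is not faulty has $s_g\in[-3\gamma,1+3\gamma]$. Its signal is exactly zero if $t_g\le-1$, and is within $3\gamma$ of 1 if $t_g\ge1$.

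The *ideal value* of a gate is its value in the noiseless Boolean circuit. Call a signal *right* if it is exactly zero when the ideal value is 0, and within $3\gamma$ of 1 when the ideal value is 1. A gate with right inputs is right unless it is faulty.

We implement a repair with a separate circuit for each output bit, made of 25 parity trees and a majority gate. This takes $O(\log D)$ layers, with $O(nD)$ gates and wires per layer and fan-out $O(D)$. An output is right if its own circuit has no fault and 13 of its parity trees have right inputs, since the other twelve signals lie in $[-3\gamma,1+3\gamma]$. So when the ideal input is even and $E\le\delta n$ input signals are wrong, Lemma 4 gives

$$\#\{\text{wrong outputs}\}\le E/2+\#\{\text{faulty gates}\}.\tag{9}$$

### B.3 The lookup circuit

*Work gates* have amplitude $k^{-1/2}$. *Control gates* have amplitude 1. *Data gates* in stage $j$ have amplitude $(m_jD_j)^{-1/2}$.

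A *quiet layer* has $O(k)$ gates and wires. Its amplitudes are at least $k^{-1/2}$ and at most double along any wire. Only $O(1)$ of its gates with amplitude above $k^{-1/2}$ have ideal value 1. In all layers, each OR gate has $O(1)$ inputs of ideal value 1, and copy gates keep parallel computations in step.

Consider a table of $M$ bits. Divide it into $\lceil2M/m^2\rceil$ pages of $m$ rows and $m/2$ columns. Encode each row as a long codeword, placing its entries in the free positions. Suppose that work gates hold a string of $b\le k/2$ bits that includes a table address. The following circuit returns that string together with the addressed bit.

*Preparation, in quiet layers.* Encode the page number and the whole string as two short codewords, adding one generator row at a time. Write the row and column as two base-$k$ digits each. Expand each digit into $k$ indicator gates, one bit at a time. Copy these indicators, doubling their amplitude until it is 1. This takes $O(b+\log m)$ layers.

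Throughout the stages below, the two short words are repaired repeatedly by work gates, and the digits are copied by control gates.

*Stage 0.* Replace the column digits by the digits of the corresponding free position. This takes one layer of $m$ control ANDs and one layer of $2k$ control ORs, with $O(m)$ wires. Start a data register at the zero codeword. Then, for each page, do the following in $O(1)$ layers.

1. Compare the latest repair of the page word with this page's short codeword $c$. Use one control gate, the *match gate*, with
$$t=4(1-2\beta/\delta_0),\qquad\beta=\frac1k\Big(\sum_{c_v=0}s_v+\sum_{c_v=1}(1-s_v)\Big).$$
Ideally, $\beta=0$ on a match and $\beta>\delta_0$ otherwise.
2. Form $m$ control gates, one per row. Each is the AND of the match gate and two row indicators.
3. For each position $v$, form a data gate that is the OR of the row gates whose codeword has a 1 at $v$.
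4. OR these gates into the register, and repair it with parameters $(m,D_0)$.

Ideally, the register is zero before the requested page and holds the requested codeword from then on.

*Stages $j=1,\dots,J$.* Obtain the $j$th most significant bit of the position as a control OR of digit indicators. Use it to select half of the register, with a separate constant-size circuit for each output. Repair the result six times with parameters $(m_j,D_j)$. In stage $J$, continue with $O(\log m)$ further repairs of the register and of the short words.

*Reading, in quiet layers.* Copy the register to work gates and continue halving until one bit is left. Read the original string from the free positions of its short codeword.

The whole lookup has width $O(m)$ and depth $O(M/m^2+b+\log^2m)$.

### B.4 The noise budget

**Lemma 5.** *Let $\eta_0$ be small enough. Consider any sequence of quiet layers and lookups, starting from $O(k)$ work gates with right signals, a reference $R>0$, and activations of norm at most $CR$. In every $\eta$-pass, these properties of the signals, the reference and the norm hold after each quiet layer and each lookup.*

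*Proof.* Put $F=k$ in a quiet layer and $F=m_jD_j$ in stage $j$. Then $k/2<F\le Cm$.

*Weights.* We have $\|W\|_F^2\le CF$, by (7). Indeed, a layer has $O(F)$ gates. Apart from two cases, it also has $O(F)$ wires, each of bounded cost. The first case is a page, which has at most $m^2$ wires of cost $O(1/m)$. The second is a match gate, which has $k$ wires of cost $O(1/k)$.

Put $\tau_j=\delta_jm_j/100$. We prove the following together, by induction over the layers:

1. $\nu\le\gamma$, and $D_j\nu^2\le1$ in stage $j$;
2. all control signals, and all signals in quiet layers, are right;
3. a short word has at most $\delta_0k/100$ wrong signals after each repair;
4. the data register has at most $\tau_0$ wrong signals after each page, and at most $\tau_j$ after stage $j$.

*The match gate.* By the induction hypothesis, (8) and the Cauchy–Schwarz inequality, $\beta$ differs from its ideal value by at most

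$$3\gamma+\frac1k\sum_{v\text{ wrong}}(3+2\varepsilon_v)\le3\gamma+\frac{3\delta_0}{100}+2\sqrt2\,\gamma<\frac{\delta_0}4.$$

So $t\in[2,6]$ on a match, and $t\le-2$ otherwise.

*Activations.* The norm of a layer is at most

$$R\Big(1+2\sum_ga_g^2\varphi(t_g)^2\Big)^{1/2}+R\nu.$$

In a quiet layer the sum is $O(1)$, because all inputs are right. Control gates always contribute $O(1)$, since only $O(1)$ of them have positive $t_g$.

In stage $j$, the work and data gates have $\sum a_g^2=O(1)$. Each reads $O(1)$ work or data signals, and its control inputs contribute $O(1)$ to $t_g$. Each work or data signal feeds $O(D_j)$ such gates, of at most twice its amplitude. By (8), their contribution is at most $C(1+D_j\nu_{\rm prev}^2)\le C$.

So the norm of a layer is at most $C$ times its reference. The noise in the next layer therefore obeys

$$\nu^2\le C\eta_0^2F/m.\tag{10}$$

*Faults.* Since $\sup_j2^{-j}D_j^2<\infty$, (10) gives statement 1 for small $\eta_0$. It also rules out faults in control gates. When $F\le k$, it rules out all faults. This covers the quiet layers and stage $J$.

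In every layer, at most $C\eta_0^2k$ work gates are faulty. A short repair has $O(1)$ layers, so (9) gives statement 3.

One page of stage $j=0$, or the whole of a stage $1\le j<J$, has $O(D_j)$ layers. Its number of faulty data gates is at most

$$CD_j\,\eta_0^2\,\frac{(m_jD_j)^2}{m}\le C\eta_0^2\,2^{-j}D_j^5\,\tau_j\le\frac{\tau_j}2,$$

because $\sup_j2^{-j}D_j^5<\infty$. With (9), this gives statement 4 for each page.

A stage $j\ge1$ starts with at most $\tau_{j-1}\le32\tau_j$ wrong signals. Selection increases this number only through faults. Every repair thus starts with at most $33\tau_j\le\delta_jm_j$ wrong signals, so (9) applies. After six repairs, at most $32\tau_j/64+\tau_j/2=\tau_j$ remain.

Finally, stage $J$ has no faults, so its further repairs remove every error from the register and the short words. The following quiet layers have right inputs, which completes statement 2 and the induction. ∎

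### B.5 Proof of Theorem 2

Let $m$ be the least power of 16 that is at least $C_0\max\{d^2,\sqrt{N/L}\}$, for a large constant $C_0$. Since $\log_2N\le d\le N$, we have $k\ge\sqrt{C_0}\log_2N$ and $\log m=O(\log N)$.

*Input.* The first layer computes $h^\pm=\varphi(\pm x)$. Its noise is at most $\sqrt2\,\eta d\le\sqrt2\,\eta_0$. The second layer uses $R=h_1^++h_1^-$ as its incoming reference, and has $d$ work gates with $t_i=4(h_i^+-h_i^-)/R$. Its Frobenius norm is $O(1)$ and its input has norm $O(\sqrt k)$. So $\nu\le C\eta_0k^{-1/2}$, and there are no faults. The input bits are now held by right signals, as Lemma 5 requires.

*Fingerprints.* A random linear map over $\mathbb F_2$ to $\lceil2\log_2N\rceil$ bits is injective on the data with positive probability. Fix such a map, and call its values *fingerprints*. Computing the parities one after another takes $O(\log^2N)$ quiet layers.

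*Tables.* We use a cascade of hash tables, as in [20]. Let $S_0$ be the set of fingerprints. Given a nonempty $S_t$, map it linearly to a space with between $2|S_t|$ and $4|S_t|$ elements. For a random map, the expected number of members that share their image is below $|S_t|/2$. Fix a map that does at least this well, and let $S_{t+1}$ consist of those members.

Store two tables for round $t$. One flags the images of exactly one member of $S_t$, and the other gives that member's label. There are at most $1+\log_2N$ rounds and at most $16N$ table bits in total. The label of a training input is the entry found in the first round whose flag is set.

The network performs these lookups in order. Each address takes $O(\log N)$ quiet layers to compute. The fingerprint, the current address and the answer so far occupy $O(\log N)$ bits, which is at most $k/2$ for large $C_0$. The total depth is

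$$O\big(N/m^2+\log^3N\big).$$

This is below $L$ if $C_0$, and then the constant in $L\ge C\log^3N$, is large enough. Add quiet copy layers to reach depth $L-1$.

*Output.* The last layer computes $R(s-1/2)$, where $s$ is the signal holding the answer. Its Frobenius norm is $O(\sqrt k)$, so its noise is at most $C\eta_0k^{-1/2}R<R/4$. By Lemma 5, $s$ is right, so the output has the correct sign in every $\eta$-pass.

By Lemma 1, the network fits the data with trust $\eta_0/\sqrt m\ge c\min\{(L/N)^{1/4},1/d\}$. Its width is $O(m)$. ∎
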